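# The Round Cost of Network-Aware Byzantine Broadcast in Directed Point-to-Point Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Vaidya showed that a constant fraction of the capacity of Byzantine Broadcast (BB) is achievable in every synchronous point-to-point network with $f$ faults, more than $3f$ nodes and connectivity at least $2f+1$. Their algorithm, NAB, amortizes up to $f(f+1)$ successive executions of dispute control, so it uses many rounds. We ask how far the number of rounds can be reduced. Call a network *$D$-shallow* if one bit can be broadcast in $D$ rounds despite the faults, and if long values could be routed at half the capacity within $D$ hops were the faulty nodes known.

For every $D\ge 10f$ and every fixed fraction of capacity, we construct $D$-shallow networks in which any BB algorithm achieving that fraction needs $\Omega(fD)$ rounds. With only $O(D)$ rounds, the best throughput can be a $2^{-\Omega(f)}$ fraction of capacity. The networks are directed, and their size is at least exponential in $f$. The bounds cover nonlinear algorithms, and randomized algorithms facing an adaptive, computationally unbounded adversary with full information.

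Conversely, $O(fD\log f)$ rounds suffice for one fifth of the capacity in every $D$-shallow network of any size, for long inputs and unrestricted local computation. The worst-case number of rounds is therefore determined up to a factor of $O(\log f)$.

## 1 Introduction

Byzantine Broadcast (BB) [16] lets a source deliver a value on which all fault-free nodes agree, although up to $f$ nodes behave arbitrarily. Liang and Vaidya [13] studied its throughput when every directed link has its own capacity. Their Network-Aware Byzantine broadcast algorithm (NAB) achieves at least one third of the capacity of BB.

NAB sends data along spanning trees, checks that all nodes received the same data, and prunes the network whenever the check fails. This can happen $f(f+1)$ times. To broadcast one long value at the promised rate, NAB must cut it into more than $f(f+1)$ pieces, each followed by an agreement step. If such a step takes $D$ rounds, the resulting bound is at least of order $f^2D$ rounds. Rounds are free in [13], but each one costs a propagation delay.

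One might hope that $O(D)$ rounds are enough. That is true if throughput is ignored, and it is also true at high throughput if the faulty nodes are known. We show that it is false in general, and that the right dependence on $f$ is nearly linear.

**Prior Work:** In a complete network, deterministic BB takes exactly $f+1$ rounds [7, 16]. When only total communication is counted, long values can be handled there without dispute control [3]. Locher [15] and Lewis-Pye and O'Grady [12] prove constant-factor bandwidth penalties for certain two- and three-round protocols in complete networks.

For general graphs with $f$ adversarial edges, Hitron and Parter [8] give round bounds in terms of the ordinary diameter. A factor of $f$ appears there because faults lengthen paths. Our parameter $D$ already includes that effect. Without faults, Emdin, Guerraoui and Paramonov [6] show that the completion time of coded broadcast is given by cuts in the time-expanded network. In network error correction, feedback links and nonlinear operations are known to affect the achievable rate [10, 11], so a lower bound must account for both. We know of no earlier bound showing that high-throughput BB needs more than a constant multiple of $D$ rounds.

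Several of our tools are borrowed. The averaging step in our construction resembles the lower bound for oblivious routing in directed graphs [1]. Our algorithm uses the Equality Check of [13] and dispute control [2]. Its choice of trees combines the standard branching procedure for vertex cover with a potential in the style of weighted majority [14]. Entropy regularization has likewise been used to make fractional matchings withstand edge deletions [9].

**Main contributions:**

1. We construct large directed networks in which achieving a fraction $\alpha$ of capacity takes $\Omega(fD/\log(1/\alpha))$ rounds (Theorems 1 and 3). The proof does not restrict the form of the algorithm, and the source is fault-free throughout.
2. We give a variant of NAB that achieves a constant fraction of capacity for long inputs in $O(fD\log f)$ rounds (Theorems 2 and 3). This bound depends on neither the number of nodes nor the link capacities.

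The system has $n\ge 3f+1$ nodes, where $f\ge1$. The source $s$ holds an $L$-bit input. A BB algorithm must satisfy:

- **Termination:** each fault-free node outputs an $L$-bit value.
- **Agreement:** these outputs are equal.
- **Validity:** they equal the input whenever $s$ is fault-free.

**Failure Model:** As in [13], the adversary knows the algorithm, the input and all states. It is computationally unbounded and may corrupt up to $f$ nodes during the execution. Algorithms are deterministic and error-free unless stated otherwise.

**Network Model:** The network is a simple directed graph $G=(V,E)$, known to all nodes, that stays strongly connected when any $2f$ nodes are deleted. Link $e$ has a positive integer capacity $z_e$.

In a *round*, each node sends one string on each outgoing link, computed from what it held before that round. Sending $k$ bits on $e$ takes time $k/z_e$, and a round lasts as long as its slowest transmission. Since a receiver may truncate an overlong string, we charge only for strings sent by fault-free nodes. Round durations may depend on the execution. Logarithms are to base 2.

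### Capacity and Depth

We first recall the parameters of [13]. A *dispute* is a pair of adjacent nodes. A set of at most $f$ nodes *explains* a set $W$ of disputes if it meets every pair in $W$. If such a set exists, $\Psi_W$ is obtained from $G$ by deleting the links between disputed pairs and the nodes that lie in every explaining set. The graph $\Psi_W$ shrinks as $W$ grows. A node of $\Psi_W$ lies outside some explaining set, and that set contains the other end of each of its deleted links. Hence

$$\text{each node of }\Psi_W\text{ has lost links with at most }f\text{ neighbors.}\tag{1}$$

Let $\gamma^*$ be the smallest directed cut from $s$ to another node, over all $\Psi_W$ containing $s$. Let $2\rho^*$ be the smallest cut, counting links in both directions, over all induced subgraphs on $n-f$ nodes. The capacity $C_{BB}(G)$ is the supremum of BB throughput, with no limit on rounds.

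**Fact 1** ([13, Theorems 2 and 3]). $\ \frac13\min(\gamma^*,2\rho^*)\le C_{BB}(G)\le\min(\gamma^*,2\rho^*)$.

**Fact 2** ([13, Theorem 1]). There are a word length $\lambda$ and maps $h_e:\{0,1\}^\lambda\to\{0,1\}^{z_e\lambda/\rho^*}$ with the following property. If some $n-f$ nodes hold words $x_v$, and $h_e(x_u)=h_e(x_v)$ for every link $e=(u,v)$ among them, then their words are all equal.

(For Fact 2, apply the cited theorem with all capacities doubled, so that its parameter is an integer.)

Let $t_R(G,L)$ be the least worst-case total duration of an algorithm that solves BB for one $L$-bit value in at most $R$ rounds.

> The **$R$-round capacity** of $G$ is $\displaystyle C_R(G)=\limsup_{L\to\infty}\frac{L}{t_R(G,L)}$.

A *tree* of a graph means a spanning tree directed away from $s$. A *packing of rate $\gamma$* is a probability distribution on trees that uses each link $e$ with probability at most $z_e/\gamma$. By Edmonds' branching theorem [5], every $\Psi_W$ containing $s$ has a packing of rate $\gamma^*$.

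For integers $D\ge f$ and $1\le\gamma\le\gamma^*$, we say that $G$ has *depth at most $D$ at rate $\gamma$* if:

- **(D1)** For every $F\subseteq V\setminus\{s\}$ with $|F|\le f$, the graph $G-F$ has a packing of rate $\gamma$ whose trees have height at most $D$.
- **(D2)** Every node can perform BB of one bit in $D$ rounds and bounded time.

The network is *$D$-shallow* if this holds for some $\gamma\ge\gamma^*/2$. In such a network, (D2) applied to all bits in parallel solves BB in $D$ rounds. If the faulty nodes were known and did not include $s$, pipelining along the trees of (D1) would give throughput at least $C_{BB}/4$ in $2D$ rounds.

Every network has depth at most $(f+1)n$ at rate $\gamma^*$. For (D1), note that $G-F=\Psi_W$ when $W$ consists of all adjacent pairs meeting $F$. For (D2), run the algorithm of [16] over $2f+1$ disjoint paths between each pair of nodes.

## 2 The Example Network

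Fix integers $1\le P\le f$ and $\Delta\ge f$, and put

$$c=\lfloor f/P\rfloor,\qquad d=2^c,\qquad m=6f^d .$$

Each link is either *narrow*, with capacity 1, or *wide*, with capacity $m$. A *pipe* consists of $\Delta$ layers of $m$ nodes, with a wide link from every node of a layer to every node of the next.

### Gadgets

The *blocks* of $[d]=\{1,\dots,d\}$ are $[d]$, its two halves, their halves, and so on down to single elements. A gadget has three parts.

- **Entries and mergers.** There is a node $(J,a)$ for every block $J$ and every label $a\in\mathbb Z_m^J$. It is an *entry* if $|J|=1$ and a *merger* otherwise. A merger $(J,a)$ has a wide link from $(J',a|_{J'})$ for each of the two halves $J'$ of $J$.
- **Exits.** For every $b\in\mathbb Z_m^d$ there is an *exit* $y_b$, with label $b$ and a narrow link from $([d],b)$.
- **A pipe.** Its first layer has wide links from all entries. Its last layer has wide links to all mergers and exits.

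For each $b$ and $i$, the *$(b,i)$-path* starts at the entry $(\{i\},b_i)$, passes through the mergers $(J,b|_J)$ with $i\in J$, and ends at $y_b$. It has $c+1$ links.

A *line in direction $i$* is a set of $m$ vectors in $\mathbb Z_m^d$ that agree outside coordinate $i$. As $b$ ranges over such a line, the $(b,i)$-paths are node-disjoint, because every label on the $(b,i)$-path includes $b_i$.

### Assembling the Gadgets

Arrange gadgets in a hierarchy with levels $0,\dots,P$. Level 0 has one gadget. Each gadget at a level less than $P$ has one child for every line $\Lambda$. Every entry of that child has a narrow link from each of the parent's exits $y_b$, $b\in\Lambda$.

Add a *core* of $m$ nodes, including $s$. Every core node has wide links to all other core nodes and to all entries at level 0. Finally add a *return pipe*. Its first layer has wide links from all gadget nodes, and its last layer has wide links to all core nodes. Call the result $G(f,P,\Delta)$. When $c$ is bounded, it has $\Delta\cdot2^{O(f\log(f+1))}$ nodes.

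**Lemma 1.** *The network $G(f,P,\Delta)$ satisfies the assumptions of the model, is $10\Delta$-shallow, and has $C_{BB}\ge m/4$.*

Appendix A gives the proof.

### Salient Feature of the Network

A gadget can be crossed quickly through its mergers or slowly through its pipe. On the quick route, the merger $([d],b)$ hears $d$ accounts of the data, one for each coordinate. It must serve $d$ children through a single narrow link. Each of these children may have to rely on a different account, and for $\Delta$ rounds nothing tells the merger which one is true.

## 3 Throughput of the Example Network in Few Rounds

**Theorem 1.** *For all integers $1\le P\le f\le\Delta$, the $10\Delta$-shallow network $G=G(f,P,\Delta)$ satisfies*

$$C_{P\Delta}(G)\ \le\ 4\cdot2^{-\lfloor f/P\rfloor}\,C_{BB}(G).$$

*The same bound, divided by $1-\eta$, holds for randomized algorithms that err with probability at most $\eta<1$. Here rounds and duration are bounded in the worst case, and the adversary sees coins once they are tossed.*

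**Proof Sketch:** The complete proof is in Appendix B. Divide the rounds into $P$ epochs of length $\Delta$. In each epoch the adversary attacks one gadget, and then moves to one of its children.

Take a line in direction $i$. Its $m$ paths are disjoint, but the accounts from all other coordinates reach them through the same $c$ nodes. By corrupting these nodes, the adversary supplies each path with $d-1$ independent false accounts, distributed like the true one. On average over the lines, only a $1/d$ fraction of what crosses the narrow links then concerns the true account.

Other parts of the network may notice the attack at once. But their reports, and the reliable copy of the data, arrive only in the next epoch. By then the adversary is attacking the child, which has learned little. It spends $c$ faults per epoch and can continue for $P$ epochs. $\square$

## 4 The Hedged NAB Algorithm

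Let $G$ be any network of depth at most $D$ at rate $\gamma$. In NAB, one new dispute can spoil a whole instance. We instead discard only the data on the affected trees, and choose the trees so that little is discarded overall.

### Choice of Trees

The algorithm runs in *passes*. Let $W_k$ be the disputes known before pass $k$, with $W_1=\emptyset$, and write $\Psi_k=\Psi_{W_k}$. A tree of $\Psi_k$ *survives* pass $k$ if the parent link of every node of $\Psi_{k+1}$ other than $s$ belongs to $\Psi_{k+1}$.

**Lemma 2.** *There is a rule that chooses, from $W_1,\dots,W_k$, a packing $\pi_k$ of $\Psi_k$ with rate $\gamma$ and height at most $2D$, such that the following holds. Let $\emptyset=W_1\subseteq\dots\subseteq W_{K+1}$ be any dispute sets such that $W_{K+1}$ has an explaining set that avoids $s$. Let $\ell_k$ be the probability that a tree drawn from $\pi_k$ does not survive pass $k$. Then*

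$$\sum_{k=1}^K\ell_k\ \le\ B:=2f\log\big(4(f+1)(2f+1)\big).$$

**Proof Sketch:** The complete proof is in Appendix C. A *plan* names at most $f$ suspects and a parent for each. The other nodes are served by trees that avoid the suspects. We keep a distribution on plans of high entropy. Losing a fraction $\ell_k$ of the trees lowers an entropy potential by at least $\ell_k/2$, and that potential has range $O(f\log f)$. $\square$

### The Passes

Fix $0<\epsilon<1$ and put

$$\delta=\epsilon/3,\quad K=\lceil B/\delta\rceil,\quad N=\lceil n^n/\delta\rceil,\quad q=\lceil 2D/\delta\rceil,\quad \kappa=\lceil(1-2\delta)NK\rceil .$$

Let $\beta$ be the least multiple of $\lambda q$ that is at least $L/\kappa$. For large $L$, the source pads its input and encodes it with a Reed–Solomon code of dimension $\kappa$ and length $NK$ over $GF(2^\beta)$. Pass $k=1,\dots,K$ has three phases. Missing or malformed strings are replaced by default values.

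**Phase 1: Unreliable Broadcast.** Each tree $T$ is assigned $\lfloor N\pi_k(T)\rfloor$ unused code symbols. Each symbol is cut into $q$ packets. A node at depth $j$ in $T$ forwards packet $i$ to its children in round $i+j$ of the phase.

**Phase 2: Equality Check.** Each symbol is cut into words of $\lambda$ bits. On every link $e=(u,v)$ of $\Psi_k$, node $u$ sends $h_e$ of its copy of each word. Node $v$ compares this with $h_e$ of its own copy.

**Phase 3: Dispute Control.** All announcements in this phase use (D2).

1. For each symbol and each incoming link, every node of $\Psi_k$ names the position of one word whose comparison failed, or announces that there was none.
2. Every node of $\Psi_k$ announces its copy of each named word.
3. If a parent and a child in a symbol's tree announce different copies of a named word of that symbol, their pair is added to the disputes. This defines $W_{k+1}$.
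4. If $s\notin\Psi_{k+1}$, all nodes output a default value and stop. Otherwise they *accept* the symbols whose trees survive.

After pass $K$, each node interpolates its output from its copies of the first $\kappa$ accepted symbols.

### 4.1 Correctness of Hedged NAB

By (D2), all fault-free nodes compute the same disputes and packings, and accept the same symbol positions. A fault-free parent and a fault-free child hold the same copy of a symbol, so every dispute contains a faulty node. Thus all fault-free nodes, and all links between them, stay in every $\Psi_k$. In particular, the default output is used only when $s$ is faulty.

Consider a symbol accepted in pass $k$. Its tree connects all nodes of $\Psi_{k+1}$ through undisputed links, so these nodes announced the same copy of each of its named words. Suppose a comparison for this symbol had failed on a link $(u,v)$ between fault-free nodes. Then $v$ would have named a word on which $u$ and $v$ differ, a contradiction. By Fact 2, all fault-free nodes therefore hold the same copy of the symbol. If $s$ is fault-free, it is the copy that $s$ sent.

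There are at most $n^n$ trees, so pass $k$ accepts at least $N(1-\ell_k)-n^n$ symbols. If the algorithm does not stop early, Lemma 2 shows that the total is at least

$$NK-NB-Kn^n\ \ge\ (1-2\delta)NK,$$

and hence at least $\kappa$. Termination, agreement and validity follow.

## 5 Throughput and Round Complexity

### 5.1 Throughput of Hedged NAB

Phase 1 takes at most $q+2D$ rounds. In each of them, link $e$ carries at most $Nz_e/\gamma$ packets of $\beta/q$ bits. Its total duration is thus at most $(1+\delta)N\beta/\gamma$.

Phase 2 takes one round, of duration at most $N\beta/\rho^*$. Phase 3 takes $2D$ rounds. It announces $O(\log L)$ bits in time $O(\log L)$, with constants that depend on $G$ and $\epsilon$.

Since $NK\beta\le L/(1-2\delta)+O(1)$, the total duration is at most

$$\frac{1+\delta}{1-2\delta}\left(\frac1\gamma+\frac1{\rho^*}\right)L+O(\log L).$$

The number of rounds is at most $K(q+4D+1)$. As $(1-2\delta)/(1+\delta)\ge1-\epsilon$, we have proved the following.

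**Theorem 2.** *If $G$ has depth at most $D$ at rate $\gamma$, and $0<\epsilon<1$, then*

$$C_R(G)\ \ge\ (1-\epsilon)\,\frac{\gamma\rho^*}{\gamma+\rho^*}\qquad\text{for some }R=O\big(\epsilon^{-2}\,Df\log(f+1)\big),$$

*where the implied constant is absolute.*

For $\gamma=\gamma^*$, this is $1-\epsilon$ times the throughput proved for NAB in [13].

### 5.2 Rounds Needed for a Fraction of Capacity

Let $R_\alpha(f,D)$ be the least $R$ such that $C_R(G)\ge\alpha\,C_{BB}(G)$ for every $D$-shallow network $G$ with fault bound $f$.

**Theorem 3.** *For $0<\alpha\le1/5$, $f\ge\log(8/\alpha)$ and $D\ge10f$,*

$$\Omega\!\left(\frac{fD}{\log(1/\alpha)}\right)\ \le\ R_\alpha(f,D)\ \le\ O(fD\log f).$$

**Proof:** Put $c_0=\lfloor\log(8/\alpha)\rfloor$, $P=\lfloor f/c_0\rfloor$ and $\Delta=\lfloor D/10\rfloor$. Then $4\cdot2^{-\lfloor f/P\rfloor}\le4\cdot2^{-c_0}<\alpha$. Theorem 1 gives $R_\alpha(f,D)>P\Delta$, which is the lower bound.

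In a $D$-shallow network, Fact 1 gives $\gamma\ge C_{BB}/2$ and $\rho^*\ge C_{BB}/2$. Hence $\gamma\rho^*/(\gamma+\rho^*)\ge C_{BB}/4$. Theorem 2 with $\epsilon=1/5$ gives the upper bound. $\square$

## 6 Conclusion

Repeated adaptation to the faulty nodes is unavoidable for high-throughput BB in general directed networks. The $f(f+1)$ adaptations of NAB can be replaced by $O(f\log f)$ passes, but no algorithm can guarantee a constant fraction of capacity in $o(fD)$ rounds. We have not closed the remaining factor of $\log f$. Our lower bound also uses one-way links and at least exponentially many nodes. It remains open whether it holds for symmetric networks, or for networks of size polynomial in $f$ and $D$.

# Appendices

## A Proof of Lemma 1

Order the nodes with the core first, then the gadgets level by level, then the return pipe. Within a gadget, take the entries, the pipe, the mergers and the exits, in that order. Pipes are ordered by layer. By construction,

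$$\text{every node outside the core has at least }m\text{ earlier in-neighbors.}\tag{2}$$

Note also that $m\ge6f$.

### A.1 Connectivity and Capacity

Delete any $2f$ nodes. The remaining core is nonempty and strongly connected. By (2), it reaches every remaining node. Every remaining node reaches the core, because each layer of the return pipe keeps a node. So the assumptions of the model hold.

Next let $s\in\Psi_W$, and let $S$ be a nonempty set of nodes of $\Psi_W$ that avoids $s$. There are two cases.

- If $S$ contains no core node, then by (1) and (2) its earliest node has at least $m-f$ incoming links from outside $S$.
- If $S$ contains a core node $v$, then (1) and $m-2>2f$ give a path $s\to u\to v$ of wide links in $\Psi_W$. One of these links enters $S$.

Thus $\gamma^*\ge m-f$. An entry at level 1 has incoming capacity $m$, so $\gamma^*\le m$.

Now delete $f$ nodes and cut the rest in two. If the cut splits the core, it contains a wide link. Otherwise apply (2) to the earliest node on the side without core nodes. In both cases the cut has capacity at least $m-f$, so $2\rho^*\ge m-f$. Fact 1 gives $C_{BB}\ge(m-f)/3\ge m/4$.

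### A.2 Condition (D1)

Take $\gamma=m-f^d$, so that $\gamma^*/2\le\gamma\le\gamma^*$. Fix $F$ as in (D1). Call an entry, merger or exit *quick* if it can be reached in $G-F$ from an entry of its own gadget without using any pipe. Entries outside $F$ are quick.

If an exit $y_b$ is not quick, then for every $i$ its $(b,i)$-path meets $F$. Hence each $b_i$ occurs as coordinate $i$ of the label of a node in $F$. At most $f^d$ vectors $b$ have this property.

Give $y_b$ the *color* $\sum_i b_i\in\mathbb Z_m$. Every line contains each color exactly once. By the preceding paragraph, there are at least $\gamma$ colors $k$ such that all exits of color $k$, in all gadgets, are quick. For each of $\gamma$ such colors, define a tree $T_k$ of $G-F$ by choosing parents as follows.

- Core nodes other than $s$, and entries at level 0, choose $s$.
- Every other entry chooses its in-neighbor of color $k$.
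- An exit of color $k$ chooses the merger at the other end of its incoming narrow link. A quick merger chooses a quick in-neighbor.
- All other mergers and exits choose a node in the last layer of their gadget's pipe.
- A pipe node chooses a node in the preceding layer. In the first layer, it chooses an entry of its gadget, or an entry at level 0 in the case of the return pipe.

All choices can be made outside $F$. Each narrow link lies in at most one of these trees, and wide links have capacity $m\ge\gamma$. So the uniform distribution on the trees is a packing of rate $\gamma$.

Entries at level $j$ have depth $1+j(c+2)$. Every other node outside the core lies at most $\Delta+1$ links below an entry. Since $P(c+2)\le3f$, the height is at most $3f+\Delta+2\le10\Delta$.

### A.3 Condition (D2)

The sender first passes its bit to the core. A sender in the core does so directly. Any other sender uses the return pipe, or the part of it that lies ahead. The layer that hears from the sender forwards what it hears, and each later layer, including the core, takes the majority of the preceding layer. This takes at most $\Delta+1$ rounds. If the sender is fault-free, all fault-free core nodes obtain its bit.

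The core then reaches consensus in $f+1$ rounds [16]. Entries at level 0 take the majority of the core. An entry at level $j+1$ takes the majority of $m$ copies, sent from entries at level $j$ along the node-disjoint paths of its line. This costs $c+2$ rounds per level. Finally, majority forwarding from the entries through the pipes reaches all remaining nodes in $\Delta+1$ rounds.

Each majority is over at least $m>2f$ copies, of which at most $f$ are affected by faulty nodes. The total is at most $2\Delta+4f+4\le10\Delta$ rounds. $\square$

## B Proof of Theorem 1

Consider a deterministic algorithm with $P\Delta$ rounds and worst-case duration $t$. Let the input $X$ be uniform on $\{0,1\}^L$. For $0\le j<P$, *epoch $j$* consists of rounds $j\Delta+1,\dots,(j+1)\Delta$. Its duration is a random variable $t_j$, and $\sum_jt_j\le t$.

The *region* of a gadget consists of that gadget and its descendants. All links entering a region end at the entries of its top gadget. All links leaving it end in the return pipe.

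We describe a randomized adversary. It chooses gadgets $g_0,\dots,g_P$, where $g_0$ is at level 0 and $g_{j+1}$ is a child of $g_j$. In epoch $j$ it corrupts $c$ nodes of $g_j$ and replaces some of their outgoing strings. In all other respects, and in all other epochs, these nodes follow the algorithm. At most $Pc\le f$ nodes are corrupted.

We also define random variables $Z_0,\dots,Z_P$, each determining the previous one, with the following property.

> **(Inv)** $Z_j$ determines $g_j$ and the state of every node in its region after round $j\Delta$.

This holds for a constant $Z_0$, because $s$ lies in no gadget.

### B.1 One Epoch

Suppose that the adversary has been defined for the epochs before $j$. Condition on $Z_j=z$ throughout this subsection. Let $A$ be the collection of strings that the entries of $g_j$ receive during epoch $j$. The pipes have two consequences.

**(a)** *$A$ does not depend on what the nodes of $g_j$ do in epoch $j$.* A path from $g_j$ back to its entries must cross the whole return pipe, so it has more than $\Delta$ links. The conditional distribution $\mu$ of $A$ is therefore already defined.

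**(b)** *The strings sent in epoch $j$ by the last layer of the pipe of $g_j$ are determined by $z$.* A string sent by an entry in the first round of the epoch cannot affect what that layer sends before round $\Delta+1$ of the epoch. The starting states of the pipe nodes are given by (Inv).

**Choosing a line.** Fix $b\in\mathbb Z_m^d$, and consider the nodes $(J,b|_J)$ of $g_j$, for all blocks $J$. Start them in the states given by $z$, and give the mergers the pipe strings from (b). Given possible values $a^1,\dots,a^d$ of $A$, let each entry $(\{i\},b_i)$ receive its part of $a^i$. Let all these nodes follow the algorithm for the epoch. Write

$$\phi_b(a^1,\dots,a^d)$$

for the resulting sequence of strings on the narrow link into $y_b$.

Let $A^1,\dots,A^d$ be independent with distribution $\mu$, and put $\tilde Y_b=\phi_b(A^1,\dots,A^d)$. By independence,

$$\sum_{i=1}^d I(A^i;\tilde Y_b)\ \le\ I(A^1,\dots,A^d;\tilde Y_b)\ \le\ H(\tilde Y_b).$$

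Each $b$ lies on exactly one line in each direction. Writing $i(\Lambda)$ for the direction of $\Lambda$ and summing over $b$, we get

$$\sum_{\Lambda}\ \sum_{b\in\Lambda}\Big(I(A^{i(\Lambda)};\tilde Y_b)-\tfrac1dH(\tilde Y_b)\Big)\ \le\ 0 .$$

So some line $\Lambda$, with direction $i$, satisfies

$$\sum_{b\in\Lambda}I(A^i;\tilde Y_b)\ \le\ \frac1d\sum_{b\in\Lambda}H(\tilde Y_b).\tag{3}$$

Choose such a line as a function of $z$, and let $g_{j+1}$ be the corresponding child.

**The attack.** Exactly $c$ blocks of size at least 2 contain $i$. Let $J_1,\dots,J_c$ be their halves that do not contain $i$. These halves partition $[d]\setminus\{i\}$. The node $(J_r,b|_{J_r})$ is the same for every $b\in\Lambda$. The adversary corrupts these $c$ nodes.

For every $b\in\Lambda$ and every $i'\ne i$, the adversary draws a fresh independent sample $A_b^{i'}$ from $\mu$. Each corrupted node has one link to a merger on the $(b,i)$-path. On that link, it sends what it would send in the experiment defining $\phi_b$, with the samples $A_b^{i'}$ for $i'$ in its block. These instructions do not conflict, because the $(b,i)$-paths for $b\in\Lambda$ are disjoint.

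All nodes on these paths are fault-free. So the actual sequence of strings on the narrow link into $y_b$ is

$$Y_b=\phi_b(A_b^1,\dots,A_b^{i-1},A,A_b^{i+1},\dots,A_b^d).$$

The pair $(A,Y_b)$ has the same distribution as $(A^i,\tilde Y_b)$. Given $X$ and $A$, the variables $Y_b$ are independent, and their distributions depend only on $A$. With $Y=(Y_b)_{b\in\Lambda}$, inequality (3) gives

$$I(X;Y)\ \le\ I(A;Y)\ \le\ \sum_{b\in\Lambda}I(A;Y_b)\ \le\ \frac1d\sum_{b\in\Lambda}H(Y_b).$$

Each $Y_b$ consists of $\Delta$ strings sent by a fault-free node on a link of capacity 1. Their lengths are integers between $0$ and $t$, and sum to at most $t_j$. Describing the lengths and then the bits shows that $H(Y_b)\le\Delta\log(t+1)+\mathbb E[t_j]$. With the conditioning written out, we obtain

$$I(X;Y\mid Z_j=z)\ \le\ \frac md\Big(\mathbb E[t_j\mid Z_j=z]+\Delta\log(t+1)\Big).\tag{4}$$

Put $Z_{j+1}=(Z_j,Y)$. During the epoch, an exit $y_b$ with $b\in\Lambda$ receives only $Y_b$ and the pipe strings from (b). So $Z_{j+1}$ determines everything that it sends. The region of $g_{j+1}$ has no corrupted node yet, and its only incoming links come from these exits. Hence (Inv) holds for $j+1$.

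### B.2 All Epochs

Average (4) over $z$ and sum over $j$. The chain rule gives

$$I(X;Z_P)\ \le\ \frac md\big(t+P\Delta\log(t+1)\big).\tag{5}$$

The source and the entries of $g_P$ are fault-free, so these entries output $X$. By (Inv), their outputs are determined by $Z_P$. The left side of (5) therefore equals $L$. Letting $L\to\infty$ and using Lemma 1,

$$C_{P\Delta}(G)\ \le\ m/d\ \le\ 4\cdot2^{-c}\,C_{BB}(G).$$

### B.3 Randomized Algorithms

Now let the nodes toss fresh private coins in each round, and include past coins in their states. Let $\omega$ denote the coins that the pipe of $g_j$ tosses in epoch $j$. By (a), $\omega$ is independent of $(X,A)$ given $z$. The strings in (b) are now determined by $z$ and $\omega$.

In the experiment defining $\tilde Y_b$, give the entries and mergers fresh coins. Condition all entropies and mutual informations in B.1 on the random variable $\omega$. The derivation of (3) is unchanged. These quantities are averages over $\omega$, so the chosen line still depends only on $z$.

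During the attack, the adversary uses fresh coins for the simulated nodes, independently for each $b$. In each round, the simulation needs only pipe strings from earlier rounds, which the adversary has seen. The real nodes on different $(b,i)$-paths are distinct and have independent coins. So the $Y_b$ are independent given $(X,A,\omega)$, with distributions that depend only on $(A,\omega)$. Thus (4) holds for $I(X;Y\mid\omega,Z_j=z)$.

Put $Z_{j+1}=(Z_j,\omega,Y,\omega')$. Here $\omega'$ denotes the coins tossed in epoch $j$ by the exits on the chosen line and by the region of $g_{j+1}$. Then (Inv) holds. Given $Z_j$, the coins $\omega'$ are independent of $(X,\omega,Y)$, so (5) follows as before. Fano's inequality gives $I(X;Z_P)\ge(1-\eta)L-1$, which completes the proof. $\square$

## C Proof of Lemma 2

### C.1 Plans

Put $M=(2f+1)\gamma$. A *plan* is a pair $(\sigma,\xi)\in\{0,1\}^f\times[M]^f$.

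The string $\sigma$ determines a list $F_k(\sigma)$ of *suspects*. Start with an empty list, and scan $W_k$ in order of discovery, breaking ties by a fixed rule. Suppose that a dispute has no endpoint in the list, and that the list has $i-1$ members. If $i\le f$, append the smaller or the larger endpoint, according to $\sigma_i$. Otherwise $\sigma$ *fails*. Unless $\sigma$ fails, $F_k(\sigma)$ explains $W_k$ and extends all the earlier lists.

The vector $\xi$ gives the suspects their parents. For each node $v$, fix a *menu* that lists every incoming link $e$ exactly $\min(z_e,\gamma)$ times. The $i$-th suspect takes item $\xi_i$ of its menu as its parent link, if that item exists.

A plan is *valid at $k$* if:

- $\sigma$ does not fail on $W_k$, and $s\notin F_k(\sigma)$;
- every suspect in $F_k(\sigma)$ that belongs to $\Psi_k$ has a parent link in $\Psi_k$;
- those parent links contain no cycle.

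In this case $G-F_k(\sigma)$ is a subgraph of $\Psi_k$. Adding those parent links to a tree of $G-F_k(\sigma)$ gives a tree of $\Psi_k$, and increases the height by at most $f\le D$.

A distribution $p$ on plans is *balanced* if $p(\sigma,\ \xi_i=a)\le p(\sigma)/\gamma$ for all $\sigma$, $i$ and $a$. Let $\mathcal K_k$ be the set of balanced distributions supported on plans that are valid at all of $1,\dots,k$. These sets are compact and convex, and $\mathcal K_{k+1}\subseteq\mathcal K_k$.

Each $p\in\mathcal K_k$ yields a packing. Draw a plan from $p$, draw a tree from a fixed packing of $G-F_k(\sigma)$ given by (D1), and add the parent links. Conditioned on $\sigma$, a link $e$ into a non-suspect is used with probability at most $z_e/\gamma$, by (D1). The same bound holds for a link into a suspect, by balance. So this packing has rate $\gamma$ and height at most $2D$.

### C.2 A Distribution of High Entropy Always Remains

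**Lemma 3.** *If $s\in\Psi_k$, then $\mathcal K_k$ contains a distribution of entropy at least $f\log\gamma-f\log(f+1)$.*

**Proof:** Some set avoiding $s$ explains $W_k$. Fix $\sigma$ so that every appended endpoint lies in this set. Then $\sigma$ does not fail, and $F=F_k(\sigma)$ avoids $s$.

For $v\in F$, let $j(v)$ be the largest $j\le k$ with $v\in\Psi_j$. It exists because $\Psi_1=G$. For each $j\le k$, draw a tree $T_j$ from a packing of $\Psi_j$ of rate $\gamma$, with no restriction on height. Define a random vector $\xi'$ as follows, where $v$ denotes the $i$-th suspect.

- Suppose that the menu of $v$ has at least $M$ items. Among the first $M$, at most $f\gamma$ come from nodes of $F$. By (1), at most $f\gamma$ are missing from $\Psi_{j(v)}$. Choose $\xi'_i$ uniformly among the others, of which there are at least $\gamma$.
- If the menu is shorter, take the parent link of $v$ in $T_{j(v)}$, and let $\xi'_i$ be a uniformly chosen copy of it in the menu. A given copy of a link $e$ is chosen with probability at most $\min(z_e/\gamma,1)/\min(z_e,\gamma)=1/\gamma$.
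- If there is no $i$-th suspect, choose $\xi'_i$ uniformly in $[M]$.

In every case, each value of $\xi'_i$ has probability at most $1/\gamma$. The link chosen for $v$ lies in $\Psi_{j(v)}$.

The chosen links contain no cycle. Indeed, if $u\in F$ is the parent of $v$, then $u\in\Psi_{j(v)}$, so $j(u)\ge j(v)$. On a cycle, $j(\cdot)$ would thus have a constant value $j$. Every node on the cycle has its parent in $F$, and so falls under the second case. The cycle would then lie in $T_j$, which is impossible.

The coordinates of $\xi'$ may be strongly correlated, so we resample them. Let $\theta_i$ be the parent of the $i$-th suspect if that parent is in $F$. In all other cases, let $\theta_i=*$. Given $\theta=(\theta_1,\dots,\theta_f)$, draw the $\xi_i$ independently, each from the conditional distribution of $\xi'_i$ given $\theta_i$.

Each $\xi_i$ has the same distribution as $\xi'_i$, so the distribution of $(\sigma,\xi)$ is balanced. The parent links within $F$ are unchanged, so there is still no cycle. For $j\le k$, a suspect $v$ in $\Psi_j$ has its parent link in $\Psi_{j(v)}\subseteq\Psi_j$. Thus $(\sigma,\xi)$ is valid at $1,\dots,k$. Finally, each $\theta_i$ takes at most $f+1$ values, so

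$$H(\xi)\ \ge\ H(\xi\mid\theta)=\sum_iH(\xi_i\mid\theta_i)\ \ge\ \sum_i\big(H(\xi_i)-H(\theta_i)\big)\ \ge\ f\log\gamma-f\log(f+1).\qquad\square$$

### C.3 The Potential

For $p\in\mathcal K_k$, put

$$\Phi_k(p)=H(p)-\mathbb E_p|F_k(\sigma)|.$$

Let $p_k$ maximize $\Phi_k$ over $\mathcal K_k$, and let $\pi_k$ be the packing that $p_k$ yields. This rule uses only $W_1,\dots,W_k$. Counting plans and applying Lemma 3 gives

$$\Phi_1(p_1)\le f+f\log M,\qquad \Phi_{K+1}(p_{K+1})\ge f\log\gamma-f\log(f+1)-f.\tag{6}$$

We use the following inequality of Csiszár [4]. If $p^*$ minimizes the relative entropy $\mathrm{KL}(\cdot\,\|\,r)$ over a closed convex set of distributions on a finite set, where $r$ has full support, then every $p$ in the set satisfies

$$\mathrm{KL}(p\|r)\ge\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|r).$$

Take $r$ proportional to $2^{-|F_k(\sigma)|}$ on the plans valid at $1,\dots,k$. Then $\Phi_k(p)$ equals $-\mathrm{KL}(p\|r)$ plus a constant. Since $p_{k+1}\in\mathcal K_k$,

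$$\Phi_k(p_{k+1})\le\Phi_k(p_k)-\mathrm{KL}(p_{k+1}\|p_k).$$

For a plan $w=(\sigma,\xi)$ in the support of $p_{k+1}$, let $\nu(w)=|F_{k+1}(\sigma)|-|F_k(\sigma)|$ be its number of new suspects. By Jensen's inequality,

$$\Phi_{k+1}(p_{k+1})-\Phi_k(p_k)\ \le\ \mathbb E_{w\sim p_{k+1}}\log\frac{p_k(w)\,2^{-\nu(w)}}{p_{k+1}(w)}\ \le\ \log\sum_{w:\,p_{k+1}(w)>0}p_k(w)\,2^{-\nu(w)}.\tag{7}$$

Call a plan *stable* if it is valid at $k+1$ and gains no suspect. A tree built from a stable plan survives. Its part in $G-F_k(\sigma)$ lies in $\Psi_{k+1}$, and so do the parent links of the suspects that remain. The plans that are not stable therefore have $p_k$-probability at least $\ell_k$.

Each such plan is either absent from the sum in (7) or has $\nu(w)\ge1$. So the right side of (7) is at most $\log(1-\ell_k/2)\le-\ell_k/2$. Summing over $k$ and using (6),

$$\sum_{k=1}^K\ell_k\ \le\ 2\big(2f+f\log(2f+1)+f\log(f+1)\big)=B.\qquad\square$$
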